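# A Water-Filling Law for the Simulation Cost of Enterprise Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capital requirements are tail risk measures of a conditional expectation, and their cost is driven by runs of a cash flow model. We ask how many runs the best procedure needs when the risk factor framework is known and the cash flow model is an arbitrary bounded black box, started from the state at the first payment date. For Gaussian frameworks with canonical correlations bounded away from one, we determine this number for Value-at-Risk and Expected Shortfall at tail probability $\theta\to0$, up to a factor $\theta^{o(1)}$, in every dimension and for every spectrum. The answer is a water-filling formula in the singular values of the valuation operator. Scenarios that do not depend on the portfolio attain it, at accuracies down to a small power of $\theta$. We also show that with many more than $\log(1/\theta)$ independent copies of a Lévy factor, any jump component forces $\theta^{-1+o(1)}$ runs. At a fixed level, our formula rules out a root-$N$ rate for Value-at-Risk that is uniform over dimensions and cash flow models.

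**Keywords:** risk management, nested simulation, valuation operator, importance sampling, minimax complexity.

## 1 Introduction

An insurer's capital requirement depends on a small fraction $\theta$ of its one-year scenarios. Valuing the company in any one scenario takes further simulation, so direct methods need at least $1/\theta$ runs of an expensive cash flow model.

Ha and Bauer (2019) propose tying the numerical method to the *model framework*, that is, the law of the risk factors, and judging it by its worst case over cash flow models. They show that the best regressors in this sense are singular functions of the valuation operator. Their criterion is mean-square approximation, however, and their conclusion asks how the approach can be adapted to Value-at-Risk (VaR) and Expected Shortfall (ES).

This paper solves the underlying minimax problem for Gaussian frameworks, over all procedures and at the level of exponents. Let $\lambda_1\ge\dots\ge\lambda_d$ be the squared canonical correlations between the states at the risk horizon and at the first payment date. Suppose that $\lambda_1$ stays away from one and that cash flows are bounded. Then the optimal number of runs is

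$$
N=\theta^{o(1)}\prod_{i:\lambda_i>\kappa}\sqrt{\frac{\lambda_i/(1-\lambda_i)}{\kappa/(1-\kappa)}},\qquad\theta\to0,
$$

where the *water level* $\kappa$ solves an explicit scalar equation (Theorem 3.1). The error term is uniform in the dimension and the spectrum. One set of runs serves any portfolio, and adapting to the portfolio cannot improve the exponent.

Two further results show where such savings end. First, they cannot be read off the first two moments. With $d\gg\log(1/\theta)$ independent, identically distributed factors, the exponent of $1/\theta$ is the squared correlation for Brownian motions and the correlation itself for stationary square-root diffusions of integer dimension. For ES it equals one under every Lévy process with jumps (Proposition 4.1). Second, the tail cost reappears at a fixed confidence level. With $d\gg\log(1/\varepsilon)$ Brownian factors, risk horizon $\tau$ and payment date $T$, accuracy $\varepsilon$ for VaR takes at least $\varepsilon^{-2-\tau/T+o(1)}$ runs in the worst case (Proposition 4.2).

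We count only runs of the cash flow model. The results are asymptotic, and we make no claim about performance at practical sample sizes.

### Related Literature and Organization of the Paper

Work on nested simulation mostly fixes the level and studies accuracy. Gordy and Juneja (2010) analyze the basic method. Faster rates come from regression (Broadie et al., 2015), multilevel sampling (Giles and Haji-Ali, 2019) and smoothness (Wang et al., 2022), under assumptions on the basis, the loss density or the value function. The closest methods recycle inner samples through likelihood ratios (Feng and Li, 2021; Zhang et al., 2022). Their constants involve moments of these ratios, which can grow exponentially with the dimension. Importance sampling for tails relies on structure of the loss, such as a quadratic approximation (Glasserman et al., 2000) or asymptotic homogeneity (Deo and Murthy, 2021). We assume no such structure.

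Several ingredients are borrowed. Our scenario set has the form of a sparse superposition code (Joseph and Barron, 2012), and we treat its averages as U-statistics (Hoeffding, 1963). Analytic continuation is used to undo noise in population recovery (Polyanskiy et al., 2017). Relative entropy governs the sample size of importance sampling (Chatterjee and Diaconis, 2018). Our formula is related to the Gaussian information bottleneck (Chechik et al., 2005), which, unlike our problem, holds the marginal law of the state fixed. The constant in Section 4.1 is due to Ahlswede and Gács (1976), and the rare perturbations used there follow Anantharam et al. (2013).

Section 2 presents the framework and a basic algorithm. Section 3 contains the main result, Section 4 treats non-Gaussian factors and fixed levels, Section 5 evaluates the formula, and Section 6 concludes. All proofs are in the Appendix.

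## 2 The Recombination Approach

### 2.1 Simulation Framework

A *framework* consists of the real-world law $P$ of the state $X$ at the risk horizon $\tau$, and the pricing law $W_x$ of the state $Y$ at the first payment date $T>\tau$, given $X=x$.

A *cash flow model* is a simulator that, started at a state $y$, returns a discounted loss $V\in[0,1]$ with mean $g(y)$. Each call is a *run* and uses fresh randomness. Thus $V$ may depend arbitrarily on events after $T$, but on earlier events only through $Y$. The loss at the risk horizon is $f(X)$, where

$$f(x)=Lg(x)=\int g\,dW_x$$

and $L$ is the valuation operator. With $\bar F(t)=P(f>t)$,

$$
\mathrm{VaR}_\theta=\inf\{t:\bar F(t)\le\theta\},\qquad
\mathrm{ES}_\theta=\frac1\theta\int_0^1\min\{\bar F(t),\theta\}\,dt. \tag{1}
$$

Throughout, $\ell=\log(1/\theta)$.

**Definition 2.1.** For $\varrho\in\{\mathrm{VaR},\mathrm{ES}\}$, let $N_\varrho(\theta,\varepsilon)$ be the least $N$ for which some procedure with at most $N$ runs estimates $\varrho_\theta$ within $\varepsilon$, with probability at least $2/3$, for every cash flow model. The procedure knows the framework. It may randomize, adapt, and start runs at any states.

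In a *Gaussian framework*, $(X,Y)$ is jointly normal. Affine changes of coordinates give

$$
X\sim\gamma:=N(0,I_d),\qquad Y=\Lambda^{1/2}X+(I-\Lambda)^{1/2}Z,
$$

with $Z\sim\gamma$ independent of $X$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. We assume $1>\lambda_1\ge\dots\ge\lambda_d>0$. The singular values of $L$ are the products $\prod_i\lambda_i^{k_i/2}$ (Ha and Bauer, 2019, Prop. 4.3).

### 2.2 Recombination Algorithm

The basic step builds each outer scenario from many independent pieces. A rescaled sum of only some of the pieces is an inner scenario for it, and many outer scenarios share that inner scenario.

Suppose $\lambda_1\le\lambda<1$. Take $h\ge0$, $0<\beta\le(1-\lambda)/4$, and integers $u<j$ with $\lambda\le u/j\le\lambda+\beta$. Set

$$r=\lceil\beta^3\ell/j\rceil,\qquad k=jr,\qquad M=\lceil e^{(1+\beta)h/k}\rceil,$$

and arrange $k$ *slots* in $r$ *blocks* of size $j$.

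**Algorithm 2.1.**

- For each slot, draw $M$ independent *atoms* from $\gamma$. A *scenario* selects one atom $\xi_s$ in each slot $s$ and equals $k^{-1/2}\sum_s\xi_s$.
- A *pattern* is a set $S$ of blocks with $|S^c|\le3\beta r$, together with a $u$-element subset $A_b$ of each block $b\in S$. Put $t_s=j/u$ on these subsets, $t_s=0$ elsewhere in the blocks of $S$, and $t_s=1$ in all other blocks.
- For each pattern and each choice of atoms in the slots with $t_s\ne0$, make $\lceil e^{3r}\rceil$ runs. Each uses a fresh $Z\sim\gamma$ and starts at
$$y=\Lambda^{1/2}k^{-1/2}\sum_st_s\xi_s+\Big(I-k^{-1}\sum_st_s^2\,\Lambda\Big)^{1/2}Z.$$
- For a given scenario, let $\hat F(S)$ be the mean of all runs that use its atoms and a pattern with block set $S$. Its estimated value is
$$\hat f=\sum_l\alpha_l\,\hat\varphi(z_l),\qquad \hat\varphi(z)=\sum_{|S^c|\le3\beta r}z^{|S|}(1-z)^{r-|S|}\hat F(S),$$
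with the nodes $z_l$ and weights $\alpha_l$ of Lemma A.3.
- Repeat independently $\lceil e^{\beta\ell}\rceil$ times and pool the scenarios.

The weights extrapolate to $z=0$. This matters because a plain average of the shared runs can be wrong on far more than a fraction $\theta$ of the scenarios.

**Proposition 2.1.** *Fix $\lambda,\eta\in(0,1)$ and $H\ge1$. There are $\beta,u,j,c>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$, $0\le h\le H\ell$, every Gaussian framework with $\lambda_1\le\lambda$, and every cash flow model. Algorithm 2.1 makes at most $e^{\lambda h+\eta\ell}$ runs, each at a state distributed as $Y$. Its output $(X_a,\hat f_a)_{a\le n}$ satisfies $X_a\sim\gamma$ and:*

1. $\Pr\big(|\hat f_a-f(X_a)|>e^{-c\ell}\mid X_a\big)\le e^{-2\ell}$.
2. *For every measurable $\phi:\mathbb R^d\to[0,1]$,*
$$\mathbb E\Big|\frac1n\sum_a\phi(X_a)-\gamma(\phi)\Big|\le e^{-c\ell}\max\{\gamma(\phi),e^{-h}\}.$$

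## 3 Cost of Tail Risk in Gaussian Frameworks

### 3.1 The Water-Filling Law

For $\kappa\in(0,1)$, define

$$
v_i(\kappa)=\min\Big\{1,\frac{\kappa(1-\lambda_i)}{\lambda_i(1-\kappa)}\Big\},\qquad
\Psi(\kappa)=\frac{1-\kappa}{2}\sum_i(v_i-1-\log v_i),
$$

$$
\mathcal C(\ell)=\min_{0<\kappa<1}\{\kappa\ell+\Psi(\kappa)\}. \tag{2}
$$

We call coordinate $i$ *active* if $\lambda_i>\kappa$.

**Lemma 3.1.** *The function $\Psi$ is nonincreasing. The minimum in (2) is attained at the unique solution $\kappa_*\in(0,\lambda_1)$ of*

$$
\frac12\sum_{i:\lambda_i>\kappa}\Big(\frac1\kappa-\frac1{\lambda_i}-\log v_i(\kappa)\Big)=\ell, \tag{3}
$$

*and $\mathcal C(\ell)=-\frac12\sum_i\log v_i(\kappa_*)$. Moreover, $\mathcal C$ is 1-Lipschitz and $\kappa_*\ell\le\mathcal C(\ell)\le\lambda_1\ell$.*

**Theorem 3.1.** *For every $\bar\lambda<1$ and $\eta>0$ there are $c,\theta_0>0$ with the following property. For $\theta\le\theta_0$, $\theta^c\le\varepsilon\le1/4$, $\varrho\in\{\mathrm{VaR},\mathrm{ES}\}$, and every Gaussian framework of any dimension with $\lambda_1\le\bar\lambda$,*

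$$
\big|\log N_\varrho(\theta,\varepsilon)-\mathcal C(\ell)\big|\le\eta\,\ell .
$$

*The upper bound is achieved with success probability at least $1-\theta^c$ by a procedure whose starting states do not depend on the cash flow model.*

No assumption is made on the smoothness of $g$ or on the density of the loss. Boundedness can be relaxed to a moment condition.

**Corollary 3.1.** *There is $p=p(\bar\lambda,\eta)$ such that Theorem 3.1 holds, with smaller $c$ and $\theta_0$, for the class of real-valued cash flow models with $\mathbb E|V|^p\le1$. Here the expectation is taken with $Y\sim\gamma$.*

The formula also identifies the frameworks in which rare events are cheap. The deciding quantity is the canonical correlation of rank about $\log(1/\theta)$.

**Corollary 3.2.** *Fix $\varepsilon\le1/4$, and let $\theta\to0$ along Gaussian frameworks with $\lambda_1\le\bar\lambda<1$. Put $\lambda_i=0$ for $i>d$. Then $N_\varrho=\theta^{-o(1)}$ if and only if $\lambda_{\lceil\delta\ell\rceil}\to0$ for every $\delta>0$.*

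### 3.2 Choice of Scenarios

Proposition 2.1 sees only $\lambda_1$. To use the whole spectrum, we draw the outer scenarios from the *narrower* law $\nu=N(0,\mathrm{diag}(v_i))$. This lowers each squared correlation to $\min\{\lambda_i,\kappa\}$. Many more scenarios are then needed to reach the tail, but most of their runs can be skipped.

Put $a_i=1/v_i-1$ and

$$
w(x)=\log\frac{d\gamma}{d\nu}(x)=\frac12\sum_i(a_ix_i^2+\log v_i),
$$

$$
\sigma(y)=\frac12\sum_i\Big(a_i\frac{y_i^2-(1-\lambda_i)}{\lambda_i}+\log v_i\Big).
$$

Then $L\sigma=w$. So $\sigma(y)$ estimates the log-weight of the outer scenarios for which $y$ matters.

**Algorithm 3.1.** Let $\kappa$ be the least multiple of $\eta$ with $\kappa\ge\kappa_*$, and let $H$ be a large constant. For each integer $m\in[-2\ell,H\ell]$:

- Apply Algorithm 2.1 to the framework $(\nu,W)$, with $\lambda=\kappa$ and $h=\max\{\ell+m,0\}$. Let $n_m$ be the number of scenarios.
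- Skip every run with $\sigma(y)<m-1-\eta\ell$, and record its result as zero.
- Keep the scenarios in $\mathcal S_m=\{x:\lceil w(x)\rceil=m,\ \sum_ia_i^2x_i^2\le H\ell\}$, each with weight $e^{w(x)}/n_m$.

Finally, clip the values $\hat f$ to $[0,1]$ and insert their weighted tail function into (1).

In stratum $m$, Algorithm 2.1 asks for about $e^{\kappa(\ell+m)}$ runs. At most a fraction of about $e^{\Psi(\kappa)-\kappa m}$ is carried out. The product does not depend on $m$, and it is the quantity minimized in (2).

### 3.3 A Matching Lower Bound

The lower bound hides a loss in a random region of the state space. It applies to any framework.

Let $\mu_U$ be a law for $X$, indexed by a random variable $U$. Draw $X\sim\mu_U$ and then $Y\sim W_X$. Let $e^{\imath(u,y)}$ be a jointly measurable density of the law of $Y$ given $U=u$ with respect to the law of $Y$, chosen so that $\mathbb Ee^{\imath(U,y)}\le1$ for every $y$. Write $D(\cdot\|\cdot)$ for relative entropy.

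**Lemma 3.2.** *Let $0<\eta\le1/4$ and $\ell\ge3/\eta$. Suppose that*

$$\mathbb E\,D(\mu_U\|P)\le(1-3\eta)\ell,\qquad \Pr(\imath(U,Y)<R)\le\eta^2/8 .$$

*Then there is a random set $B$ such that $\Pr(y\in B)\le2e^{-R}/\eta$ for every $y$, and $P(L\mathbf 1_B\ge3/4)\ge2\theta$ almost surely. Consequently, $N_\varrho(\theta,1/4)\ge\eta e^R/6$ for VaR and ES.*

For Theorem 3.1 we take the $\mu_U$ to be random translates of $\nu$.

## 4 Other Factors and Fixed Levels

### 4.1 Independent Non-Gaussian Factors

Suppose the framework consists of $d$ independent copies of a one-factor framework $(P_1,W_1)$. Define

$$
s^*=\sup\Big\{\frac{D(\mu W_1\|P_1W_1)}{D(\mu\|P_1)}:\ 0<D(\mu\|P_1)<\infty\Big\}.
$$

**Proposition 4.1.** *Fix $\varepsilon\le1/4$, and let $\theta\to0$ with $d/\ell\to\infty$. Then $\liminf\ell^{-1}\log N_\varrho\ge s^*$ for VaR and ES. For the following factors, observed at times $\tau$ and $T$ and with the same dynamics under both measures, more is true.*

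1. *For Brownian motion, $\ell^{-1}\log N_\varrho\to\tau/T=\mathrm{Corr}(X_1,Y_1)^2$.*
2. *For a stationary square-root diffusion of integer dimension, that is, the squared norm of a stationary isotropic Ornstein–Uhlenbeck process, $\ell^{-1}\log N_\varrho\to\mathrm{Corr}(X_1,Y_1)$.*
3. *For any real Lévy process with nonzero Lévy measure, $s^*=1$ and $\ell^{-1}\log N_{\mathrm{ES}}\to1$.*

A square-integrable Lévy process has the same correlations as Brownian motion. Hence a Gaussian approximation by two moments, which Ha and Bauer (2019, Sec. 4.4) use to select regressors, can give the wrong exponent for the cost of the tail.

### 4.2 Accuracy at a Fixed Level

**Proposition 4.2.** *Fix $\theta\in(0,1/2)$, $\lambda\in(0,1)$ and $\eta>0$. For all sufficiently small $\varepsilon$ and every Gaussian framework with $d\ge2$ and $\lambda_1=\lambda$,*

$$
\log N_{\mathrm{VaR}}(\theta,\varepsilon)\ge(2-\eta)\log(1/\varepsilon)+\mathcal C^-\big(\log(1/\varepsilon)\big),
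$$

*where $\mathcal C^-$ is the function (2) for $\lambda_2,\dots,\lambda_d$.*

The reason is that an event of probability near $\varepsilon$ can move a quantile by $\varepsilon$. The hard instances have an unbounded loss density at the quantile, so the root-$N$ results cited above are not contradicted. We do not claim that this bound is sharp.

## 5 Application

For $d$ Brownian factors, all $\lambda_i$ equal $\tau/T$. With $y=1/v_i$, Lemma 3.1 becomes

$$
\mathcal C(\ell)=\frac d2\log y,\qquad \frac{T-\tau}{\tau}(y-1)+\log y=\frac{2\ell}{d}.
$$

Table 1 reports the exponent $\mathcal C(\ell)/\ell$. Direct nested simulation has exponent one.

| $\tau/T$ | $d/\ell=0.1$ | $d/\ell=1$ | $d/\ell=10$ | $d/\ell\to\infty$ |
|---|---|---|---|---|
| 0.1 | 0.057 | 0.092 | 0.099 | 0.1 |
| 0.5 | 0.145 | 0.396 | 0.488 | 0.5 |
| 0.9 | 0.246 | 0.787 | 0.892 | 0.9 |

Table 1: Optimal exponent of $1/\theta$ for Brownian factors.

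The last column, inserted in Proposition 4.2, gives the bound $\varepsilon^{-2-\tau/T+o(1)}$ stated in the Introduction.

## 6 Conclusion

In Gaussian frameworks with correlations bounded away from one, the spectrum of the valuation operator determines the worst-case cost of tail risk for bounded cash flows, up to a factor $\theta^{o(1)}$. Like the robust basis of Ha and Bauer, the optimal scenarios depend on the framework and not on the portfolio.

Three questions remain open. Our constants are large, and the arithmetic outside the cash flow model is polynomial in $1/\theta$, so a practical version needs further work. We do not know whether $s^*$ is the exact exponent for all independent factors. Nor do we know the optimal cost when $\varepsilon$ is below a small power of $\theta$.

## Appendix

### A Proofs and Technical Material

Write $T_\rho G(x)=\mathbb E\,G(\rho x+\sqrt{1-\rho^2}Z)$. Besides the inequalities of Hoeffding and Pinsker, we use the following results.

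- **(F1)** If $1\le p\le q$ and $\rho^2(q-1)\le p-1$, then $\|T_\rho G\|_{L^q(\gamma)}\le\|G\|_{L^p(\gamma)}$ (Nelson, 1973).
- **(F2)** For independent centered variables and $1\le p\le2$, $\mathbb E|\sum\zeta_i|^p\le2\sum\mathbb E|\zeta_i|^p$ (von Bahr and Esseen, 1965).
- **(F3)** For $b_i\ge0$, $\Pr\big(\sum b_i(Z_i^2-1)>2|b|_2\sqrt t+2|b|_\infty t\big)\le e^{-t}$ (Laurent and Massart, 2000).
- **(F4)** If $\gamma(A)\ge\Phi(s)$, the $t$-neighborhood of $A$ has measure at least $\Phi(s+t)$ (Borell, 1975).
- **(F5)** A Lévy process with jumps bounded by $\delta$ satisfies $\Pr(|R_t|>x)=o(e^{-\alpha x\log x})$ for $\alpha<1/\delta$ (Sato, 1999, Thm. 26.1).

We also use the elementary inequality

$$D(\mu\|P)\ge\mu(A)\log(1/P(A))-\log2. \tag{4}$$

Constants $c,C>0$ may change from line to line. They depend only on the parameters fixed in the statement being proved, and never on $d$.

In the next two lemmas, $\mathsf r_1,\mathsf r_2,\dots$ are i.i.d. random probability measures on $\mathbb R^d$. Each is uniform on a fixed finite number of random points, which individually have law $\gamma$ and which sum to zero.

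**Lemma A.1.** *For integers $m\ge1$, $q\ge2$ and bounded $G$, put $\mathcal TG=\sum_{b=1}^m\int T_{1/\sqrt m}\,G\;d(\mathsf r_b-\gamma)$. Then*

$$\|\mathcal TG\|_q\le2e(1+q/m)\|G\|_{L^q(\gamma)}.$$

*Proof.* Normalize $\|G\|_q=1$, and call the independent summands $V_b$. We claim that $\|V_b\|_s\le2s/m$ for integers $1\le s\le q$. For $s\ge m$, Jensen's inequality gives $\|V_b\|_s\le2$.

For $s<m$, let $G_2$ be $G$ minus its projection on affine functions. Since $\mathsf r_b$ has mean zero, $V_b=\int T_{1/\sqrt m}G_2\,d\mathsf r_b$. Jensen's inequality and (F1) give

$$\|V_b\|_s\le\|T_{1/\sqrt m}G_2\|_{s+1}\le\|T_{\sqrt{s/m}}\,G_2\|_2\le s/m,$$

because $G_2$ has only Hermite components of degree at least two. Using $s^s\le e^ss!$,

$$
\mathbb E\Big|\sum_bV_b\Big|^q\le\sum_{s_1+\dots+s_m=q}\frac{q!}{\prod s_b!}\prod_b\Big(\frac{2s_b}m\Big)^{s_b}
\le\Big(\frac{2e}m\Big)^qq!\binom{q+m-1}{q}\le\Big(\frac{2e(q+m)}m\Big)^q.\qquad\square
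$$

**Lemma A.2.** *Let $G:\mathbb R^d\to[0,1]$, $K\ge2$, $\beta\in(0,1)$ and $B=8e^3(2K+3)/\beta^2$. Define the random polynomial*

$$
\varphi(z)=\int G\Big(r^{-1/2}\sum_{b=1}^rx_b\Big)\prod_{b=1}^r\big((1-z)\gamma+z\,\mathsf r_b\big)(dx_b).
$$

*With probability at least $1-(4B+2)re^{-Kr}$, we have $|\varphi|\le2$ on $\Omega=\{z\in\mathbb C:\mathrm{dist}(z,[0,1-\beta])<1/(4B)\}$.*

*Proof.* For disjoint sets of blocks $S$ and $I$, let $F_I(S)$ be the same integral with the measure $\mathsf r_b$ for $b\in S$, the signed measure $\mathsf r_b-\gamma$ for $b\in I$, and $\gamma$ otherwise. Fix $1\le i\le r$ and put $q=\lceil Kr/i\rceil$.

First fix $S$ with $r':=|S^c|\ge i$, and put $m=\lfloor r'/i\rfloor\ge r'/(2i)$. Take $i$ disjoint groups of $m$ blocks in $S^c$. Consider the sum of $F_I(S)$ over the *transversals* $I$, which contain one block from each group.

Condition on the measures $\mathsf r_b$, $b\in S$, and integrate out the blocks outside the groups. This leaves a function, bounded by one, of the $i$ normalized group sums. The sum over transversals applies an independent copy of $\mathcal T$ to each of its $i$ arguments. Using Lemma A.1 once per argument, with Fubini's theorem, bounds the $L^q$ norm of this sum by $(2e(1+q/m))^i$.

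Now choose the groups uniformly at random. Every $i$-subset of $S^c$ is a transversal with probability $m^i/\binom{r'}i\ge(2e)^{-i}$. Since $qi\le(K+1)r$, Minkowski's inequality gives

$$
\Big\|\sum_{I\subset S^c,\,|I|=i}F_I(S)\Big\|_q\le\big(4e^2(2K+3)\,r/r'\big)^i. \tag{5}
$$

For $z\in[0,1-\beta]$, let $S$ contain each block independently with probability $z$. Write

$$(1-z-t)\gamma+(z+t)\mathsf r_b=z\,\mathsf r_b+(1-z)\Big(\gamma+\frac{t}{1-z}(\mathsf r_b-\gamma)\Big)$$

and compare coefficients of $t^i$. This gives

$$\frac{\varphi^{(i)}(z)}{i!}=(1-z)^{-i}\,\mathbb E_S\sum_{I\subset S^c,\,|I|=i}F_I(S).$$

Here $r'$ is binomial with parameters $r$ and $1-z$. Direct summation gives $\mathbb E\prod_{s=1}^i(r'+s)^{-1}\le(r(1-z))^{-i}$, so $\mathbb E[(r/r')^i;\,r'\ge i]\le(2/\beta)^i$. By (5), $\|\varphi^{(i)}(z)/i!\|_q\le(B/e)^i$. Hence

$$\Pr\big(|\varphi^{(i)}(z)|/i!>B^i\big)\le e^{-iq}\le e^{-Kr}.$$

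Take a union bound over $i\le r$ and a grid in $[0,1-\beta]$ with mesh at most $1/(4B)$ and at most $4B+2$ points. Every point of $\Omega$ is within $1/(2B)$ of a grid point, and $|\varphi|\le1$ on $[0,1]$. The Taylor expansion therefore gives $|\varphi|\le2$ on $\Omega$. $\square$

**Lemma A.3.** *Let $\beta<1/2$ and let $\Omega$ be as above. There are $C_0>1$ and $\rho_0<1$ such that for each $J\ge1$ there exist $z_0,\dots,z_J\in[1-2\beta,1-\beta]$ and real weights with $\sum_l|\alpha_l|\le C_0^J$ and*

$$\Big|\varphi(0)-\sum_l\alpha_l\varphi(z_l)\Big|\le C_0\,\rho_0^J\sup_\Omega|\varphi|$$

*for every $\varphi$ holomorphic on $\Omega$.*

*Proof.* Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=1-\beta$ and $\chi'(0)<0$. By symmetry, $\chi$ maps $(-1,1)$ decreasingly onto $\Omega\cap\mathbb R$. Thus $\chi(x_*)=0$ for some $x_*\in(0,1)$. Choose $0<\delta<\min\{x_*,1-x_*\}$ with $\chi(\delta)\ge1-2\beta$.

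Interpolate $\varphi\circ\chi$ at the points $l\delta/J$, $0\le l\le J$. Put $z_l=\chi(l\delta/J)$, and let $\alpha_l$ be the Lagrange weights at $x_*$. Then

$$\sum_l|\alpha_l|\le\sum_l\frac{(J/\delta)^J}{l!(J-l)!}\le(2e/\delta)^J.$$

Hermite's remainder formula on a circle of radius $s\in(x_*+\delta,1)$ bounds the error by $\frac{s}{s-x_*}\big(\frac{x_*}{s-\delta}\big)^{J+1}\sup_\Omega|\varphi|$. $\square$

**Proof of Proposition 2.1.** Take $\beta=\min\{(1-\lambda)/4,\eta/(8H)\}$. For large $\ell$ we have $k\le2\beta^3\ell$.

*Cost.* We have $k^{-1}\sum t_s^2=1+(j/u-1)|S|/r\le1/\lambda$. So the starting states are well defined and have law $\gamma$, which is the law of $Y$.

A pattern is determined by the slots it uses, and it uses at most $(\lambda+4\beta)k\le k$ of them. The number of runs is therefore at most

$$\lceil e^{\beta\ell}\rceil\,2^kM^{(\lambda+4\beta)k}\lceil e^{3r}\rceil\le4e^{\lambda h+7\beta H\ell}\le e^{\lambda h+\eta\ell}.$$

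*Part 1.* Fix a scenario. For a $u$-subset $A$ of block $b$, put

$$R_{b,A}=\frac{(j/u)\sum_{s\in A}\xi_s-\sum_{s\in b}\xi_s}{\sqrt{j(j/u-1)}}.$$

Each $R_{b,A}$ has law $\gamma$, and their sum over $A$ is zero. They are uncorrelated with the block sums, and hence jointly independent of the value $x$ of the scenario. Condition on $x$, let $\mathsf r_b$ be uniform on $(R_{b,A})_A$, and put

$$G(\zeta)=\mathbb E\,g\Big(\Lambda^{1/2}\big(x+\sqrt{j/u-1}\,\zeta\big)+(I-(j/u)\Lambda)^{1/2}Z\Big).$$

Comparing covariances shows that $\gamma(G)=f(x)$. It also shows that, given the atoms, a run with pattern $(S,(A_b))$ has mean

$$\mathbb E_Z\,G\Big(r^{-1/2}\sum_{b\in S}R_{b,A_b}+\sqrt{1-|S|/r}\,Z\Big).$$

In the notation of Lemma A.2, $\hat F(S)$ thus has conditional mean $F_\emptyset(S)$, and

$$\varphi(z)=\sum_Sz^{|S|}(1-z)^{r-|S|}F_\emptyset(S),\qquad\varphi(0)=f(x).$$

By Hoeffding's inequality, all $\hat F(S)$ are within $e^{-r}$ of their conditional means, except with probability $2^{k+1}\exp(-2e^r)$. For $z\in[1-2\beta,1-\beta]$, the omitted sets $S$ have total weight at most $e^{-2\beta^2r}$. So $|\hat\varphi-\varphi|\le2e^{-2\beta^2r}$ on that interval.

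Apply Lemma A.2 with $K=3j/\beta^3$, so that $Kr\ge3\ell$. Take the nodes and weights of Lemma A.3 with $J=\lfloor\beta^2r/\log C_0\rfloor$. For large $\ell$, outside an event of probability $e^{-2\ell}$,

$$|\hat f-f(x)|\le2e^{-\beta^2r}+2C_0\rho_0^J\le e^{-c\ell}.$$

*Part 2.* Put $p=1+\beta$ and $\pi=\max\{\gamma(\phi),e^{-h}\}$. Let $\bar\phi$ be the average of $\phi$ over the $M^k$ scenarios of one repetition. Fix one scenario $X^0$. For a set $E$ of slots, let $\phi_E$ be the conditional mean of $\phi(X^0)$ given its atoms in $E$.

At most a fraction $M^{-|E|}$ of the scenarios share exactly the slots $E$ with $X^0$. By symmetry, Jensen's inequality given the atoms of $X^0$, and subadditivity of $t\mapsto t^\beta$,

$$
\mathbb E\bar\phi^{\,p}=\mathbb E[\phi(X^0)\bar\phi^{\,\beta}]
\le\mathbb E\Big[\phi(X^0)\Big(\sum_EM^{-|E|}\phi_E\Big)^\beta\Big]
\le\sum_EM^{-\beta|E|}\,\mathbb E\phi_E^{\,p}.
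$$

By (F1) with $\rho^2=|E|/k$,

$$\|\phi_E\|_p\le\|\phi\|_{1+\beta|E|/k}\le\pi^{1-\beta|E|/k}.$$

Since $M\ge\pi^{-p/k}$, each term of the last sum is at most $\pi^p$. Hence $\mathbb E\bar\phi^{\,p}\le2^k\pi^p$. By (F2), the average over the repetitions has $p$th central moment at most

$$8e^{-\beta^2\ell}2^k\pi^p\le8e^{-\beta^2\ell/2}\pi^p.\qquad\square$$

**Proof of Lemma 3.1.** For an active coordinate, $(1-\kappa)(v_i-1)=\kappa/\lambda_i-1$ and $(\log v_i)'=1/(\kappa(1-\kappa))$. Hence $-\Psi'(\kappa)$ is the left side of (3). That expression is continuous, decreases strictly from $\infty$ to $0$ on $(0,\lambda_1]$, and vanishes afterwards. This identifies the minimizer, and substituting (3) into (2) gives the value. The remaining claims follow from (2), because $\Psi\ge0$ and $\Psi(\lambda_1)=0$. $\square$

**Proof of Lemma 3.2.** Let $B_u=\{y:\imath(u,y)\ge R\}$ and $A_u=\{L\mathbf 1_{B_u}\ge3/4\}$. Markov's inequality gives three bounds:

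- $\Pr(y\in B_U)\le e^{-R}$ for every $y$.
- $D(\mu_U\|P)\le(1-2\eta)\ell$ with probability at least $\eta$.
- $\mu_U(A_U^c)\le\eta$ with probability at least $1-\eta/2$, because $\mathbb E\mu_U(A_U^c)\le4\Pr(Y\notin B_U)\le\eta^2/2$.

The last two events hold together with probability at least $\eta/2$. On their intersection, (4) gives

$$\log(1/P(A_U))\le(1-\eta)\ell+2\log2\le\ell-\log2.$$

Let $B$ be $B_U$ conditioned on this intersection.

The deterministic model $\mathbf 1_B$ has VaR and ES at least $3/4$, whereas both vanish for the zero model. Run a procedure on the two models with the same random seed, independent of $B$. The outputs agree unless the procedure, run on the zero model, starts a run in $B$. This has probability at most $2Ne^{-R}/\eta$. For a successful procedure it must have probability at least $1/3$. $\square$

**Proof of Theorem 3.1.** It suffices to prove the bounds with $5\eta$ in place of $\eta$, for $\eta\le\min\{1/4,(1-\bar\lambda)/2\}$.

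*Lower bound.* Let $\kappa$ solve (3) with $\ell'=(1-3\eta)\ell$ in place of $\ell$. Take $\mu_U=N(U,\mathrm{diag}(v_i))$. The $U_i$ are independent centered normals, with variance $1+1/\kappa-1/\lambda_i-v_i$ for active $i$ and zero otherwise. By (3), $\mathbb ED(\mu_U\|\gamma)=\ell'$.

For active $i$, the variance of $Y_i$ is $\lambda_i/\kappa$, and its variance given $U$ is $(1-\lambda_i)/(1-\kappa)$. The ratio of the second to the first is $v_i$. Therefore

$$\imath(U,Y)=\mathcal C(\ell')+\frac12\sum_{i\text{ active}}(\zeta_i^2-\tilde\zeta_i^2),$$

where the $(\zeta_i,\tilde\zeta_i)$ are independent pairs of standard normals with squared correlation $v_i$. Its variance is $\sum(1-v_i)\le2\mathcal C(\ell')\le2\ell$. By Chebyshev's inequality, Lemma 3.2 applies for large $\ell$ with

$$R=\mathcal C(\ell')-\eta\ell\ge\mathcal C(\ell)-4\eta\ell. \tag{6}$$

*Upper bound, Step 1: parameters.* The level $\kappa$ of Algorithm 3.1 lies in a finite subset of $[\eta,(1+\bar\lambda)/2]$ that does not depend on the framework. By Lemma 3.1,

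$$\kappa\ell+\Psi(\kappa)\le\mathcal C(\ell)+\eta\ell,\qquad\Psi(\kappa)\le\ell.$$

We have $v_i\ge\eta(1-\bar\lambda)$, and $v-1-\log v\ge(1-v)^2/2$ on $(0,1]$. It follows that $a_i\le C$ and $\sum a_i^2\le C\ell$. Also

$$\gamma(w)=\frac12\sum_i(a_i-\log(1+a_i))\le C\ell.$$

By (F3), for a large constant $H$, each of the sets $\{w>H\ell-1\}$ and $\{\sum a_i^2x_i^2>H\ell\}$ has $\gamma$-measure at most $e^{-2\ell}$. So does $\{w<-2\ell\}$, since $d\gamma=e^wd\nu$. The strata $\mathcal S_m$ thus miss mass at most $3\theta^2$.

The framework $(\nu,W)$ has squared canonical correlations

$$\frac{\lambda_iv_i}{\lambda_iv_i+1-\lambda_i}=\min\{\lambda_i,\kappa\}.$$

After rescaling coordinates, Proposition 2.1 applies to it, with $\lambda=\kappa$ and with $H+1$ in place of $H$.

*Step 2: cost.* Every requested state has law $\nu W$, under which an active $Y_i$ has variance $\lambda_iv_i/\kappa$. Using $a_iv_i=1-v_i$ and $\kappa(1-\lambda_i)/\lambda_i=(1-\kappa)v_i$,

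$$
\mathbb E_{\nu W}\,e^{\kappa\sigma(Y)}=\prod_{i\text{ active}}e^{-(1-\kappa)(1-v_i)/2}\,v_i^{\kappa/2}\,v_i^{-1/2}=e^{\Psi(\kappa)}.
$$

For $m\ge-\ell$, Markov's inequality bounds the expected number of runs carried out by

$$e^{\kappa(\ell+m)+\eta\ell}\,e^{\Psi(\kappa)-\kappa(m-1-\eta\ell)}\le e^{\mathcal C(\ell)+3\eta\ell+1}.$$

For $m<-\ell$ the number is at most $e^{\eta\ell}$. There are $O(\ell)$ strata. So for large $\ell$ the total exceeds $e^{\mathcal C(\ell)+5\eta\ell}$ with probability at most $e^{-\eta\ell}$, in which case the procedure aborts.

*Step 3: effect of skipping.* Given $X=x\in\mathcal S_m$,

$$\sigma(Y)-w(x)=\sum_i\big(b_i(Z_i^2-1)+b_i'Z_i\big)$$

with $b_i\ge0$. Active coordinates have $\lambda_i>\eta$, so the variance $s^2$ of this sum is at most $C\sum a_i^2(1+x_i^2)\le C\ell$. For $t\ge0$,

$$\log\mathbb Ee^{-t(b(Z^2-1)+b'Z)}=tb-\tfrac12\log(1+2tb)+\frac{t^2b'^2}{2(1+2tb)}\le t^2\big(b^2+b'^2/2\big).$$

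Hence

$$\Pr(\sigma(Y)<w(x)-\eta\ell\mid X=x)\le e^{-\eta^2\ell^2/(2s^2)}\le e^{-c\ell}.$$

Skipping replaces $V$ by another cash flow model, namely $V\mathbf 1\{\sigma(y)\ge m-1-\eta\ell\}$. Since $w>m-1$ on $\mathcal S_m$, its value there is within $e^{-c\ell}$ of $f$.

*Step 4: the weighted sample.* Let $\hat\mu$ be the weighted measure of the retained scenarios. For a set $E$, apply Part 2 of Proposition 2.1 to $\phi=e^{w-m}\mathbf 1_{\mathcal S_m\cap E}$, and multiply by $e^m$. Note that $e^m\nu(\phi)=\gamma(\mathcal S_m\cap E)$ and $e^{m-h}\le\theta$. Sum over the strata and add the missed mass. For some $\delta=e^{-c\ell}$ we obtain

$$\mathbb E|\hat\mu(E)-\gamma(E)|\le\delta\max\{\gamma(E),\theta\}. \tag{7}$$

By Part 1 and Step 3, and after decreasing $c$, the scenarios with $|\hat f-f|>\delta$ have expected total weight at most $\theta^2\le\delta\theta$.

Put $\zeta=\delta^{1/4}$. By Markov's inequality, with probability $1-O(\sqrt\delta)$ this weight is at most $\zeta\theta$, and

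$$|\hat\mu(f>t)-\bar F(t)|\le\zeta\max\{\bar F(t),\theta\}\quad\text{for all }t\in\zeta\mathbb Z\cap[-1,2].$$

Let $\tilde F(t)=\hat\mu(\hat f>t)$. Comparing with grid points on either side gives, for all $t\in[0,1]$,

$$
\min\{\bar F(t+2\zeta),2\theta\}-3\zeta\theta\ \le\ \min\{\tilde F(t),2\theta\}\ \le\ \bar F(t-2\zeta)+3\zeta\theta. \tag{8}
$$

*Step 5: risk measures.* By (1) and (8), the ES estimate is within $5\zeta$ of $\mathrm{ES}_\theta$. The VaR estimate, restricted to $[0,1]$, lies in

$$\big[\mathrm{VaR}_{(1+3\zeta)\theta}-2\zeta,\ \mathrm{VaR}_{(1-3\zeta)\theta}+2\zeta\big].$$

The total variation distance between $W_x$ and $W_{x'}$ is at most $K_0|x-x'|$, where $K_0=\sqrt{\bar\lambda/(1-\bar\lambda)}$. So $f$ is $K_0$-Lipschitz. By (F4), $s\mapsto\mathrm{VaR}_{1-\Phi(s)}$ is $K_0$-Lipschitz as well. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so

$$|\mathrm{VaR}_{\theta_1}-\mathrm{VaR}_{\theta_2}|\le2K_0|\log(\theta_1/\theta_2)|\qquad(\theta_1,\theta_2\le1/2). \tag{9}$$

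The VaR error is therefore $O(\zeta)$. Decreasing $c$ once more completes the proof. $\square$

**Proof of Corollary 3.1.** The class contains all models with values in $[0,1]$, so the lower bound persists. For the upper bound, take $c\le1$ from Theorem 3.1. Clip $V$ to $[-b,b]$ with $b=\theta^{-c/3}$, and rescale to $[0,1]$. This estimates the risk measures of the clipped value $f_b$ within $2b\theta^c$.

For $p\ge1+9/c$ we have $\mathbb E|f-f_b|\le b^{1-p}\le\theta^3$. Clipping thus changes $\mathrm{ES}_\theta=\min_t\{t+\theta^{-1}\mathbb E(f-t)^+\}$ by at most $\theta^2$. Also $|f-f_b|\le\theta$ outside a set of probability $\theta^2$. By (9) for the rescaled model, VaR changes by $O(b\theta)$. $\square$

**Proof of Corollary 3.2.** By Theorem 3.1, we must decide when $\mathcal C(\ell)=o(\ell)$. If $\lambda_{\lceil\delta\ell\rceil}\le\kappa$, then (2) gives

$$\mathcal C(\ell)\le\kappa\ell+\tfrac12\delta\ell\log\frac1{\kappa(1-\bar\lambda)}.$$

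Choosing first $\kappa$ and then $\delta$ small proves sufficiency.

Conversely, suppose $\lambda_{\lceil\delta\ell\rceil}\ge2\kappa_0>0$ along a subsequence. If $\kappa_*\ge\kappa_0$, then $\mathcal C(\ell)\ge\kappa_0\ell$. Otherwise $v_i(\kappa_*)\le1/2$ for $i\le\lceil\delta\ell\rceil$, and $\mathcal C(\ell)\ge\frac12\delta\ell\log2$. $\square$

**Proof of Proposition 4.1.** Fix $\mu$ with $D_X=D(\mu\|P_1)\in(0,\infty)$. Put $D_Y=D(\mu W_1\|P_1W_1)$, and let $q$ be a finite version of $d(\mu W_1)/d(P_1W_1)$. Take independent Bernoulli variables $U_i$ with mean

$$\pi=\frac{(1-3\eta)\ell}{dD_X}\to0.$$

Under $\mu_U$, the factors are independent, and factor $i$ has law $\mu$ if $U_i=1$ and law $P_1$ otherwise. Then $\mathbb ED(\mu_U\|P)=(1-3\eta)\ell$, and

$$\imath(U,Y)=\sum_{i:U_i=1}\log q(Y_i)-\sum_i\log\big(1-\pi+\pi q(Y_i)\big).$$

By the law of large numbers, the first sum is $\pi dD_Y+o_{\Pr}(\ell)$.

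With $\psi(x)=x\log x-x+1$, the second sum has mean $d\int\psi(1-\pi+\pi q)\,d(P_1W_1)$. This is $o(\pi d)$ by dominated convergence, since convexity gives $\psi(1-\pi+\pi q)\le\pi\psi(q)$. The sum is a log-likelihood ratio under its own law, so its negative part has mean at most one. It is therefore $o_{\Pr}(\ell)$. Lemma 3.2, with $\eta\to0$, gives the lower bound $D_Y/D_X$, and hence $s^*$.

*Part 1.* Put $\lambda=\tau/T$. Equation (3) gives $1/\kappa_*-1/\lambda\le2\ell/d\to0$. So $\kappa_*\to\lambda$, and Lemma 3.1 and Theorem 3.1 apply.

*Part 2.* Up to scale, $X_1=|\xi|^2$ and $Y_1=|\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,Z|^2$ for independent standard normal vectors $\xi,Z$. Here $\mathrm{Corr}(X_1,Y_1)=\lambda$. The law of $Y_1$ given $\xi$ depends only on $X_1$. Each cash flow model thus lifts to a Gaussian framework with $\Lambda=\lambda I$ and the same loss distribution. Theorem 3.1 gives the upper bound $\lambda$.

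For the lower bound, let $\mu$ be the law of $X_1$ given $X_1>x$. Then $D_X\sim x/2$ as $x\to\infty$. For any $\delta\in(0,1)$, the event $Y_1>(1-\delta)\lambda x$ has probability tending to one under $\mu W_1$. So (4) gives $D_Y\ge(1-\delta-o(1))\lambda x/2$, and $s^*\ge\lambda$.

*Part 3.* Call the process $S$. Changing its sign if necessary, assume it has positive jumps. Put $\Gamma(x)=-\log\Pr(S_\tau>x)$. Forcing $O(x)$ jumps above a fixed positive size shows that $\Gamma(x)=O(x\log x)$.

Fix a small $\delta>0$. Since $\Gamma(x)\to\infty$ and $\Gamma(x)=o(x^2)$, there are arbitrarily large $x$ with

$$\Gamma((1-3\delta)x)\ge(1-3\delta)^2\,\Gamma(x).$$

Take such an $x$ and write $\Gamma=\Gamma(x)$.

Split $S=J+R$, where the compound Poisson process $J$ collects the jumps whose absolute size exceeds a threshold. By (F5), a small enough threshold gives $\Pr(|R_t|>\delta x)\le e^{-2\Gamma}$ for $t\in\{\tau,T\}$ and all large $x$. The probability that $J$ has more than $\delta\Gamma$ jumps by time $T$ is also at most $e^{-2\Gamma}$. The probability of exactly $n$ jumps by $T$ is at most $(T/\tau)^n$ times that by $\tau$. Therefore

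$$
\begin{aligned}
\Pr(S_T>(1-\delta)x)&\le(T/\tau)^{\delta\Gamma}\Pr(J_\tau>(1-2\delta)x)+2e^{-2\Gamma}\\
&\le(T/\tau)^{\delta\Gamma}\big(e^{-\Gamma((1-3\delta)x)}+e^{-2\Gamma}\big)+2e^{-2\Gamma}\le e^{-(1-C\delta)\Gamma},
\end{aligned}
$$

with $C$ depending only on $T/\tau$. Let $\mu$ be the law of $S_\tau$ given $S_\tau>x$, so that $D_X=\Gamma$. Under $\mu W_1$, the event $Y_1>(1-\delta)x$ has probability tending to one. By (4), $s^*\ge1-C\delta$. Since $s^*\le1$ by data processing, $s^*=1$.

Finally, use $\lceil\theta^{-1-\eta}\rceil$ independent scenarios with $\lceil\theta^{-\eta}\rceil$ runs each. The variance of a sample mean gives (7) with $P$ in place of $\gamma$, and Hoeffding's inequality gives the required accuracy of the values. Step 4 and the ES part of Step 5 above then apply, so $\limsup\ell^{-1}\log N_{\mathrm{ES}}\le1$. $\square$

**Proof of Proposition 4.2.** Fix a large integer $m$ and put $b=\Phi^{-1}(1-\theta)>0$. Completing the square shows that $L$ maps $p(y_1)e^{-y_1^2/4}$ to $\tilde p(x_1)e^{-ax_1^2}$. Here $a=\lambda/(6-2\lambda)<1/4$, and $p\mapsto\tilde p$ is a degree-preserving linear bijection of polynomials. So for some $c_0>0$ there is a function $g_0(y_1)\in[1/4,3/4]$ with

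$$Lg_0=\tfrac12+F(x_1),\qquad F(x)=c_0(x-b)x^{2m}e^{-ax^2}.$$

Since $\gamma(F>0)=\theta$, this model has $\mathrm{VaR}_\theta\le1/2$. We also have $F(x)\ge c(x-b)$ on $[b,b+1]$ and $F(x)\ge ce^{-x^2/4}$ beyond. Hence $\gamma(F>3\varepsilon)\ge\theta-C\varepsilon$.

Apply the lower bound construction of Theorem 3.1 to coordinates $2,\dots,d$, with tail probability $\varepsilon^{1-1/m}$ and with $1/m$ in place of $\eta$. By Lemma 3.2 and (6), there is a random set $B$ with

$$\gamma(L\mathbf 1_B\ge3/4)\ge\varepsilon^{1-1/m},\qquad \sup_y\Pr(y\in B)\le2me^{-R},$$

where $R\ge\mathcal C^-(\log(1/\varepsilon))-(5/m)\log(1/\varepsilon)$.

Put $g_B=g_0+8\varepsilon\mathbf 1_B$. Then $Lg_B>\frac12+3\varepsilon$ on each of the disjoint sets

$$\{F>3\varepsilon\}\qquad\text{and}\qquad\{|x_1|\le c\varepsilon^{1/(2m)}\}\cap\{L\mathbf 1_B\ge3/4\},$$

where $c$ is chosen so that $|F|\le\varepsilon$ on the second. By independence of the coordinates, their total probability is at least $\theta-C\varepsilon+c\varepsilon^{1-1/(2m)}$. This exceeds $\theta$ for small $\varepsilon$. So $g_B$ has $\mathrm{VaR}_\theta\ge\frac12+3\varepsilon$.

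Let runs return Bernoulli variables with mean $g_0(y)$ or $g_B(y)$. A successful procedure produces transcript laws $\mathbb P_0$ and $\mathbb P_B$ at total variation distance at least $1/3$. Pinsker's inequality gives $D(\mathbb P_0\|\mathbb P_B)\ge2/9$.

By the chain rule, this divergence is at most $C\varepsilon^2$ times the expected number of runs in $B$ under $\mathbb P_0$. The law $\mathbb P_0$ does not depend on $B$. Averaging over $B$ gives $2/9\le CN\varepsilon^2e^{-R}$, and choosing $m>5/\eta$ proves the claim. $\square$
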